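\documentclass[english]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{xspace}

\let\Oldendproof\endproof
\def\endproof{\qed\Oldendproof}

\newcommand{\ALG}{\textsc{SlackMatch}\xspace}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\NP}{\ensuremath{\mathcal{NP}}}
\newcommand{\ZZZ}{\mathcal{Z}}

\title{Minimizing the Number of Drivers in the Static Relocation Problem:
A Polylogarithmic Factor in the Time Horizon Is \NP-Hard to Avoid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The operator of a carsharing system restores a prescribed distribution of cars
by sending out drivers, each leading a convoy of at most $L$ cars. How many
drivers are needed to finish within a time horizon $T$? Bsaybes, Krumke,
Quilliot, Wagler and Wegener left this question open. We study it for one depot
and symmetric integer travel times. We prove that, for every $L$ and every
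sufficiently large fixed $T$, it is \NP-hard to approximate the minimal number
of drivers within a factor $\Omega((\log T)^{1/4})$, with or without
preemption. In particular, no constant factor is possible unless
$\mathcal P=\NP$. For non-preemptive schedules, we give an algorithm with factor
$O(L\log T/\log\log T)$ whose running time is polynomial in the input size and
the number of cars. For every fixed $L$, the best factor for non-preemptive
schedules is therefore $(\log T)^{\Theta(1)}$, unless $\mathcal P=\NP$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

One-way trips leave some stations of a car- or bikesharing system with too many
vehicles and others with too few. In the \emph{Static Relocation Problem}, this
is repaired while the system is at rest, for instance overnight. Drivers leave a
depot, move cars in convoys of bounded size, and have to be back before the
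service resumes~\cite{BKQWW}. The cars are interchangeable, so the operator
chooses both the tours and the destination of each car.

If travel times are symmetric and there is one depot and no time horizon, the
total tour length can be approximated well. The algorithm \textsc{ReOpt} of
Bsaybes et al.~\cite{BKQWW} comes with a factor $L+1$. For the closely related
delivery problem with one vehicle, factors independent of $L$ were obtained by
Chalasani and Motwani~\cite{CM} and by Charikar, Khuller and
Raghavachari~\cite{CKR}, and He and Zhang~\cite{HZ} recently reached $3.25$. In
all these results, a single driver may do the whole work. In practice, the night
has a fixed length and every driver has to be paid. Accordingly, Bsaybes et al.\
end their paper by asking for the minimal number of drivers within a given time
horizon, and for conditions under which an instance is feasible.

The closest well-studied problem is the Distance-Constrained Vehicle Routing
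Problem (DVRP), where the fewest tours of length at most $T$ have to visit all
points of a metric space. Nagarajan and Ravi~\cite{NR} achieve a factor
$O(\log(1/\varepsilon))$ with tours of length $(1+\varepsilon)T$. Friggstad and
Swamy~\cite{FS} achieve $O(\log T/\log\log T)$ without exceeding $T$. These
algorithms cover different classes of points independently. This is not possible
for relocation, where all tours together have to realize a perfect matching
between surplus cars and missing cars. On the negative side, the Traveling
Salesman Problem excludes factors below~$2$. We know of no earlier superconstant
lower bound for either problem with one depot and symmetric travel times.

In this paper, we determine up to the exponent how well the number of drivers of
a non-preemptive schedule can be approximated, for one depot, symmetric integer
travel times and any fixed convoy capacity. The problem is defined in
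Section~\ref{sec:model}.

In Sections~\ref{sec:alg} and~\ref{sec:factor}, we describe and analyze an
algorithm with factor $O(L\log T/\log\log T)$ (Theorem~\ref{thm:upper}). Like
\textsc{ReOpt}, it obtains its transport requests from a matching, but with
weights that measure the spare time used up by a move.

Section~\ref{sec:lower} contains our main result: already a factor
$\Omega((\log T)^{1/4})$ is \NP-hard to achieve (Theorem~\ref{thm:lower}). This
holds for each sufficiently large constant $T$, so it does not rest on large
numbers in the input. It also limits the feasibility conditions one can hope
for. Unless $\mathcal P=\NP$, no efficient test separates the instances which
$k$ drivers can solve from those which a fixed multiple of $k$ drivers cannot.

In Section~\ref{sec:dvrp}, we show that this lower bound is not inherited from
the DVRP, where the dependence on $T$ is exponentially milder. Open questions
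are collected in Section~\ref{sec:conclusion}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem description and model}
\label{sec:model}

We use the symmetric model of~\cite{BKQWW} with one depot. The stations form a
finite metric space $(V,d)$ with integer travel times, and $v_D\in V$ is the
depot. Station $v$ holds $z^0_v$ cars at the start and has to hold $z^T_v$ cars
at the end. Its \emph{surplus} is $b(v)=z^0_v-z^T_v$, and $\sum_v b(v)=0$. A
station is \emph{overfull} if $b(v)>0$ and \emph{underfull} if $b(v)<0$.

A \emph{tour} is a closed walk from the depot on which a driver picks up and
drops cars. The convoy is empty at both ends and never contains more than $L$
cars. A \emph{transportation schedule} has one tour per driver and transforms
$z^0$ into $z^T$ without violating the stock or the capacity of a station. It
has \emph{horizon} $T$ if all tours take place within $[0,T]$.

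A schedule is \emph{non-preemptive} if cars are only picked up at overfull
stations and only dropped at underfull ones. The stock of each station then moves
monotonically from $z^0_v$ to $z^T_v$. Hence station capacities play no role, no
driver has to wait, and the horizon only requires each tour to have length at
most $T$. In a \emph{preemptive} schedule, cars may also be left at intermediate
stations.

\begin{problem}[Driver Problem]
Given $(V,d)$, $v_D$, $z^0$, $z^T$ and positive integers $L$ and $T$, find a
non-preemptive transportation schedule with horizon $T$ that uses the minimal
number $k^*$ of drivers.
\end{problem}

All logarithms are binary. We write $D(v)=d(v_D,v)$. Following~\cite{FS}, the
\emph{regret} of a move from $x$ to $y$ is
\[
  \reg(x,y)=D(x)+d(x,y)-D(y)\ge 0,
\]
and the regret of a walk is the sum over its moves. If a walk $W$ ends in $y$,
then going from the depot to its first station, following $W$ and returning takes
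time
\begin{equation}\label{eq:close}
  \reg(W)+2D(y).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The algorithm \ALG}
\label{sec:alg}

The algorithm has a rational parameter $0<\varepsilon\le1$ and builds tours of
length at most $(1+\varepsilon)T$. With $\varepsilon=1/(2T)$, it respects the
horizon exactly, because lengths are integers. Let
\[
  \Lambda=\log(1+1/\varepsilon)\ge1
  \qquad\text{and}\qquad
  \beta=1+\lceil\sqrt\Lambda\,\rceil .
\]

We place $b(v)$ \emph{pickup points} at each overfull station and $-b(v)$
\emph{drop points} at each underfull station. These points and the depot are the
nodes of a digraph. An arc $(x,y)$ is \emph{admissible} if
$D(x)+d(x,y)+D(y)\le T$. The \emph{slack} of a node and the \emph{weight} of an
admissible arc are
\[
  \sigma(y)=(1+\varepsilon)T-2D(y),
  \qquad
  w(x,y)=\frac{\reg(x,y)}{\sigma(y)} .
\]
The ends of an admissible arc have slack between $\varepsilon T$ and
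$(1+\varepsilon)T$, and its weight lies in $[0,1]$. By the triangle inequality,
any two nodes on a common tour of length at most $T$ are joined by admissible
arcs in both directions.

\subsection{First step: Two matchings}

Compute a perfect matching $M^+$ of minimal weight consisting of admissible arcs
from pickup points to drop points. Its arcs are the transport requests. If there
is no perfect matching, report that the instance is infeasible. Otherwise, compute
in the same way a perfect matching $M^-$ from drop points to pickup points.

\subsection{Second step: One closed walk}

Every point is now joined to the depot by admissible arcs in both directions.
There are a constant $\alpha$ and a polynomial algorithm which, given a strongly
connected digraph with non-negative weights, finds a closed walk through all
nodes whose weight is at most $\alpha$ times the minimum~\cite{STV}; one may take
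$\alpha=15$~\cite{Vygen}. Apply it to the admissible arcs, and add $M^+$ and
$M^-$ to its output. As in algorithms for the Stacker Crane Problem~\cite{FHK},
the resulting multigraph is connected and Eulerian. Let $W$ be an Eulerian walk
in it, starting at the depot, and let $Z=w(W)$.

\subsection{Third step: Cutting the walk}

Scan $W$ and divide it into consecutive \emph{pieces}. A piece which starts in
$y_0$ is extended as long as
\begin{enumerate}
\item its weight is at most $1/(2\beta)$, and
\item each of its nodes has slack at least $\sigma(y_0)/\beta$.
\end{enumerate}
The first arc which would violate a condition causes a \emph{stop}. It becomes a
piece on its own, and the next piece starts at its head.

Each piece is given to one driver, who travels to its start, follows it, and
returns to the depot. The driver moves one car along each arc of $M^+$ in the
piece and travels without cars otherwise.

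%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation factor}
\label{sec:factor}

\begin{theorem}\label{thm:upper}
The algorithm \ALG runs in time polynomial in the input size and the number of
cars. It either reports correctly that the Driver Problem is infeasible, or
returns a non-preemptive schedule with horizon $(1+\varepsilon)T$ and
\[
  O\!\left(L\cdot\frac{\Lambda}{\log(1+\Lambda)}\right)\cdot k^*
\]
drivers. In particular, for $T\ge4$ it achieves the approximation factor
$O(L\log T/\log\log T)$ without exceeding the horizon.
\end{theorem}

We first bound $Z$, and then the number of pieces. Balancing two kinds of losses
to gain the factor $\log\log T$ is an idea of Friggstad and Swamy~\cite{FS} for
the DVRP. The additional point here is that one weight function handles all
scales of slack at once, so that the requests can come from a single perfect
matching.

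\begin{lemma}\label{lem:weight}
If the instance is feasible, then $M^+$ and $M^-$ exist, and
$Z\le(4+3\alpha)Lk^*$.
\end{lemma}

\begin{proof}
In an optimal schedule, let each car keep one of the $L$ positions of its convoy
from its pickup to its drop. Treating every position separately gives at most
$Lk^*$ sequences $(v_D,x_1,\dots,x_{2q},v_D)$ of length at most $T$. They
partition the points, and $x_i$ is a pickup point exactly if $i$ is odd.

Fix one sequence, and let $x_h$ maximize $D$ on it. Consider the two walks
$(v_D,x_1,\dots,x_h)$ and $(v_D,x_{2q},\dots,x_h)$. Their regrets sum to at most
$T-2D(x_h)\le\sigma(x_h)$, and no node on them has a smaller slack than $x_h$.
Hence their weights sum to at most~$1$. Closing both with the arc $(x_h,v_D)$,
for every sequence, gives a closed walk through all nodes of weight at most
$3Lk^*$.

Next, let $j$ be the smallest odd integer with $j\ge h$. Match $x_i$ to $x_{i+1}$
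for odd $i<j$, and $x_i$ to $x_{i-1}$ for odd $i>j$. If $j<2q$, also match $x_j$
to $x_{2q}$. This matches the points of the sequence perfectly. All arcs but the
last one lie on the two walks, so the matching has weight at most~$2$. Therefore
$w(M^+)\le2Lk^*$. Reading the sequences backwards gives $w(M^-)\le2Lk^*$.
\end{proof}

\begin{lemma}\label{lem:cut}
Every tour of the third step has length at most $(1+\varepsilon)T$, and there
are at most $1+4\beta Z+4Z\Lambda/\log\beta$ tours.
\end{lemma}

\begin{proof}
Since $d(x,y)\ge D(x)-D(y)$, we have $\sigma(y)-\sigma(x)\le\reg(x,y)$, that is,
\begin{equation}\label{eq:slack}
  \sigma(x)\ge(1-w(x,y))\,\sigma(y).
\end{equation}

A single admissible arc gives a tour of length at most $T$. Consider any other
piece, leading from $y_0$ to $y$. Its weight is below $1/2$, so
by~\eqref{eq:slack} all its nodes have slack at most $2\sigma(y_0)$. Thus its
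regret is at most $2\sigma(y_0)/(2\beta)\le\sigma(y)$. By~\eqref{eq:close}, its
tour has length at most $(1+\varepsilon)T$.

At most $2\beta Z$ stops are caused by the first condition. For the others, we
follow $\log\sigma$ along $W$. By~\eqref{eq:slack}, an arc of weight $w\le1/2$
raises it by at most $-\log(1-w)\le2w\le 2w\Lambda$. An arc of weight $w>1/2$
raises it by at most $\Lambda\le2w\Lambda$. As $W$ is closed, the total decrease
of $\log\sigma$ equals its total increase, which is at most $2Z\Lambda$. Each
stop caused by the second condition accounts for a decrease of more than
$\log\beta$ on its own part of $W$. So there are at most $2Z\Lambda/\log\beta$
such stops. Every stop adds two pieces.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We may assume that some car has to be moved, so $k^*\ge1$. Every arc of $M^+$
lies in one piece, hence all stations are served, without preemption. We have
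$\beta=O(\Lambda/\log(1+\Lambda))$ and $\log\beta\ge\frac12\log(1+\Lambda)$. The
bound on the number of drivers now follows from Lemmas~\ref{lem:weight}
and~\ref{lem:cut}. All three steps run in polynomial time on the digraph of
points.
\end{proof}

\begin{remark}
The proof also yields feasibility conditions. The Driver Problem is feasible if
and only if $M^+$ exists, since each request can be given its own driver. With
$Z$ computed for $\varepsilon=1/(2T)$, at least $Z/((4+3\alpha)L)$ drivers are
necessary, and $1+O(Z\log T/\log\log T)$ drivers are sufficient.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hardness of approximation}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following statements hold for every fixed
$L\ge1$, on instances with one depot and symmetric integer travel times.
\begin{enumerate}
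\item For every sufficiently large fixed $T$, given an instance and a number $k$,
it is \NP-hard to distinguish between these two cases:
\begin{itemize}
\item there is a non-preemptive schedule with horizon $T$ and $k$ drivers;
\item every schedule with horizon $T$, preemptive or not, has more than
$c(\log T)^{1/4}\,k$ drivers.
\end{itemize}
\item For every sufficiently small fixed $\varepsilon>0$, there is a $T$ for
which the same holds with the factor $c(\log(1/\varepsilon))^{1/4}$, even if the
schedules in the second case may have horizon $(1+\varepsilon)T$.
\item If $T$ is part of the input and given in binary, no polynomial algorithm
achieves the factor $c\sqrt{\log|V|}$ for all large $|V|$, unless
$\NP\subseteq\mathrm{DTIME}(m^{O(\log\log m)})$.
\end{enumerate}
\end{theorem}

We outline the idea first. A small cluster of stations with total surplus $FL$ has
to be left $F$ times by a convoy. It does not matter at which of its stations
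these convoys stop, provided that a further driver evens out the cluster locally.
A cluster thus acts as an element of a covering problem, and a route through many
clusters acts as a set.

In a symmetric metric, drivers can cheat in two ways. They can change their route
inside a cluster, and they can shuttle back and forth to leave the same cluster
many times. To prevent this, we repeat the construction in many regions at
geometrically decreasing scales, closer and closer to the distance $T/2$ from the
depot. A driver who never changes routes can work in all regions. A driver who
changes routes in one region has lost too much time to reach the regions far
beyond it, and a driver who shuttles cannot even reach the next one. In an average
region, cheating drivers are therefore scarce.

\subsection{Label cover and universal sets}

A \emph{label cover instance} consists of a $\Delta$-regular bipartite graph
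$(X\cup Y,E)$ with $|X|=|Y|=n$, the label set $[Q]=\{1,\dots,Q\}$, and a map
$\pi_e\colon[Q]\to[Q]$ for each edge. A labeling $\lambda\colon X\cup Y\to[Q]$
\emph{satisfies} the edge $e=xy$, with $x\in X$ and $y\in Y$, if
$\pi_e(\lambda(x))=\lambda(y)$.

\begin{theorem}[\cite{ALMSS,Raz,Feige}]\label{thm:lc}
There is a constant $\gamma<1$ such that, for every $t\ge1$, a 3SAT formula of
size $m$ can be transformed in time $m^{O(t)}$ into a label cover instance with
$Q=7^t$ and $\Delta=15^t$ with the following properties. If the formula is
satisfiable, some labeling satisfies all edges. Otherwise, every labeling
satisfies at most a fraction $\gamma^t$ of them.
\end{theorem}

In its usual form, this is the $t$-fold parallel repetition of the
clause--variable game for 3SAT-5, whose graph has degrees $3^t$ and $5^t$. To
obtain the form above, replace every vertex by as many copies as its degree, and
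every edge by a complete bipartite graph. Choosing a random copy of each vertex
shows that the largest satisfiable fraction does not change.

A family $\ZZZ$ of maps $z\colon[Q]\to\{0,1\}$ is \emph{$s$-universal} if every
$0/1$-assignment to at most $s$ labels extends to a member of $\ZZZ$. Naor,
Schulman and Srinivasan~\cite{NSS} construct such a family of size at most
$2^ss^{O(\log s)}\log Q$, deterministically and in time polynomial in this bound
and in $Q$.

For an edge $e=xy$ and $z\in\ZZZ$, we say that
\[
 (x,i)\text{ \emph{covers} }(e,z)\ \text{ if } z(\pi_e(i))=1,
 \qquad
 (y,i)\text{ \emph{covers} }(e,z)\ \text{ if } z(i)=0 .
\]
This set system is the one used for the hardness of Set Cover by Lund and
Yannakakis~\cite{LY} and in~\cite{NSS}. Our contribution is to enforce it by
tours in a symmetric metric.

\subsection{The construction}

Let $K\ge2$ be an integer, the gap we aim at. Put
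\[
  F=48K,\qquad A=168K,\qquad R=AF,\qquad s=24FK .
\]
Let $t$ be minimal with $\gamma^t<1/(4s^2)$, and take a label cover instance from
Theorem~\ref{thm:lc}. Partition $E$ into perfect matchings $E_1,\dots,E_\Delta$.
Let $\ZZZ=\{z_1,\dots,z_{|\ZZZ|}\}$ be an $s$-universal family as above, and put
\[
  G=2|\ZZZ|,\qquad B=10FQ\Delta G,\qquad u_a=B^{a+A}\quad(0\le a\le R).
\]
These numbers depend on $K$ only. We have $t=O(\log K)$ and $\log B=O(K^2)$, so
\begin{equation}\label{eq:size}
  \log u_R=(R+A)\log B=O(K^4).
\end{equation}

Finally, let $H\ge u_R$ be an integer. Every station gets a \emph{depth}. The
depot has depth $H$, and the depth decreases as one moves away from it.

\paragraph{Regions, cells and pools.}
There are $R$ \emph{regions}, numbered $a=0,\dots,R-1$. Each region contains one
\emph{cell} for every edge $e\in E$. The cells of the edges in $E_p$ form
\emph{layer} $p$ of the region. Each cell consists of $G$ \emph{pools}, numbered
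$j=1,\dots,G$. In layer $p$ of region $a$, all stations of a pool with number $j$
have depth
\[
  (2Gp+j)\,u_a .
\]
The depths in region $a$ thus lie between $2Gu_a$ and $3\Delta Gu_a\le
\frac{3}{10}u_{a+1}$.

\paragraph{Stations and surpluses.}
In a cell of $e$, pool $2g$ is the \emph{source pool} and pool $2g-1$ is the
\emph{sink pool} of $(e,z_g)$. Each of these two pools has one station called its
\emph{hub}, and one station called a \emph{port} of $(v,i)$ for every pair $(v,i)$
that covers $(e,z_g)$. Let $q\le2Q$ be the number of these pairs. The surpluses
are as follows:
\begin{center}
\begin{tabular}{l|c|c|c}
 & \ each port\ \ & hub & \ whole pool\ \ \\ \hline
source pool\ \ & $FL$ & $\ -(q-1)FL\ $ & $FL$ \\
sink pool & $-FL$ & $(q-1)FL$ & $-FL$
\end{tabular}
\end{center}
The depot has surplus $0$. We set $z^0_v=\max\{b(v),0\}$ and
$z^T_v=\max\{-b(v),0\}$. Any station capacities that admit these two states may be
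used.

\paragraph{Roads.}
The metric $d$ is the shortest path metric of the undirected graph formed by the
following roads.
\begin{itemize}
\item In region $a$, each port is joined to the hub of its pool by a \emph{spoke}
of length $B^a$.
\item For each $v\in X\cup Y$ and $i\in[Q]$, the \emph{line} of $(v,i)$ is a path
from the depot through all ports of $(v,i)$, in order of decreasing depth. Each of
its roads is as long as the depth difference of its ends.
\item For each $x\in X$, the \emph{lane} of $x$ is a path from the depot through
the hubs of all cells whose edge is incident with $x$, in order of decreasing
depth. The length of each of its roads is the depth difference of its ends plus
$B^a$, where $a$ is the largest number of a region containing one of the ends.
\end{itemize}

No road is shorter than the depth difference of its ends. Moreover, every vertex
of $X\cup Y$ belongs to exactly one cell of each layer, so a line or lane meets at
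most one cell per layer and at most one station per depth. Together with the choice
of the depths, this gives two properties for every region~$a$.
\begin{description}
\item[(P1)] Every road that leaves a pool changes the depth. The depth of a station
in region $a$ differs from every other occurring depth by at least $u_a$.
\item[(P2)] Every road that leaves a cell of region $a$ also leaves its layer, and
it changes the depth by at least $Gu_a$.
\end{description}

\subsection{From labelings to schedules}

\begin{lemma}\label{lem:yes}
If some labeling satisfies all edges, then there is a non-preemptive schedule with
horizon $2H$ and $3nF$ drivers.
\end{lemma}

\begin{proof}
Let $\lambda$ be such a labeling. For $e=xy$ and $z\in\ZZZ$, exactly one of
$(x,\lambda(x))$ and $(y,\lambda(y))$ covers $(e,z)$. Hence every pool contains
exactly one port of a pair $(v,\lambda(v))$. We call it the \emph{chosen} port.

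For each $v\in X\cup Y$, we send $F$ drivers along the line of $(v,\lambda(v))$ to
its end and back. On the way out, each port in a source pool is directly followed
by the port in the corresponding sink pool. Every driver picks up $L$ cars at the
first and drops them at the second. These $2nF$ tours have length at most $2H$ and
serve all chosen ports.

Next, divide the regions into $F$ blocks of $A$ consecutive regions. We use one
more driver for each lane and each block $\{a_0,\dots,a_0+A-1\}$. This driver
follows a line to the deepest pool of the lane in the block, takes the spoke to its
hub, and follows the lane to its last hub in the block. From there, the driver
returns by a spoke and a line. At each hub, the driver makes $F$ round trips to
every port of the pool that is not chosen. Each round trip moves $L$ cars, to the
hub in a source pool and from the hub in a sink pool. This serves all remaining
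stations without preemption.

Let $\delta\ge u_{a_0}$ be the depth of the last hub. The depth differences along
this tour sum to $2(H-\delta)$. A pool in region $a$ adds at most
$(2F(2Q-1)+1)B^a\le4FQB^a$ for its round trips and the next road of the lane. The
lane meets $\Delta G$ pools per region. Including the first and the last spoke, the
additional length is at most
\[
  2B^{a_0+A-1}+\sum_{a=a_0}^{a_0+A-1}4FQ\Delta G\,B^a
  \le(2+8FQ\Delta G)\,B^{a_0+A-1}\le u_{a_0}\le\delta .
\]
So these $nF$ tours have length at most $2H$ as well.
\end{proof}

\subsection{From schedules to labelings}

Fix a schedule, preemptive or not, with at most $3nFK$ tours, each of length at
most $2H+1$. We replace every move by a shortest path, so that the tours are closed
walks on the roads.

Let $\delta$ be the smallest depth on a tour. Split the tour at one visit of a
station of this depth, and reverse the second part. This gives two walks starting at
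the depot, the \emph{branches} of the tour. The \emph{loss} of a step on a branch is
its length minus the amount by which it decreases the depth. Losses are
non-negative, and over both branches they sum to at most
\[
  (2H+1)-2(H-\delta)=2\delta+1 .
\]
The \emph{level} of the tour is $\ell=\lfloor\log_B(2\delta+1)\rfloor$, so its total
loss is less than $B^{\ell+1}$. With respect to region $a$, we call the tour and its
branches
\begin{itemize}
\item \emph{strict} if $\ell<a$, in which case the loss is less than $B^a$;
\item \emph{flexible} if $a\le\ell<a+A$, in which case the loss is less than $u_a$;
\item \emph{free} if $\ell=a+A$.
\end{itemize}
A tour that visits region $a$ has $2\delta+1\le6\Delta Gu_a+1<B^{a+A+1}$. It is
therefore of one of these three kinds.

\begin{lemma}\label{lem:kinds}
In every region $a$, the following statements hold.
\begin{enumerate}
\item A strict or flexible branch visits at most $\Delta$ cells, and it never
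returns to a pool that it has left.
\item A strict branch visits no hub, and all ports that it visits lie on one line.
\item A free tour visits at most $7\Delta$ cells.
\end{enumerate}
\end{lemma}

\begin{proof}
On a branch with loss less than $u_a$, no station is deeper than an earlier station
by $u_a$ or more. Suppose that such a branch leaves a pool of region~$a$. By (P1),
the depth changes by at least $u_a$. Hence it decreases, and the branch never comes
back to the depth of the pool. In the same way, the branch cannot return to a layer
of region $a$, or to the region itself, after leaving it. By (P2), it visits at most
one cell in each of the $\Delta$ layers. This proves the first statement.

Every step to or from a hub of region $a$ has loss at least $B^a$, so a strict branch
avoids these hubs. Its visits to region $a$ are consecutive, and the only roads
between ports are those of the lines. Since each port lies on just one line, the
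second statement follows.

Every station of region $a$ has distance at least $H-3\Delta Gu_a$ from the depot.
Thus the part of a tour between its first and its last visit to the region has length
at most $6\Delta Gu_a+1$. By (P2), this part leaves a cell of the region at most
$6\Delta$ times. So it visits at most $6\Delta+1\le7\Delta$ cells.
\end{proof}

\begin{lemma}\label{lem:no}
If there is a schedule with horizon $2H+1$ and at most $3nFK$ drivers, then some
labeling satisfies at least a fraction $1/(4s^2)$ of the edges.
\end{lemma}

\begin{proof}
Let $f_a$ and $g_a$ be the numbers of flexible and of free tours with respect to
region $a$. A tour is flexible for at most $A$ regions and free for at most one. So
$\sum_a(f_a+Ag_a)\le2A\cdot3nFK$. As there are $R=AF$ regions, one of them satisfies
\begin{equation}\label{eq:region}
  f_a+Ag_a\le6nK .
\end{equation}
We fix this region and identify its $n\Delta$ cells with the edges.

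For $v\in X\cup Y$, let $S(v)$ be the set of labels $i$ such that a strict branch
visits a port of $(v,i)$ in the region. Call an edge $e=xy$ \emph{good} if
\begin{description}
\item[(a)] no free tour visits its cell,
\item[(b)] fewer than $F$ flexible branches visit its cell, and
\item[(c)] $|S(x)|+|S(y)|\le s$.
\end{description}

We count the exceptions using Lemma~\ref{lem:kinds} and~\eqref{eq:region}. At most
$7\Delta\cdot6nK/A=n\Delta/4$ edges violate (a). There are at most $12nK$ flexible
branches, so at most $12nK\Delta/F=n\Delta/4$ edges violate (b). There are at most
$6nFK$ strict branches, and each of them contributes at most one label to one set
$S(v)$. Hence
\[
  \sum_{xy\in E}\bigl(|S(x)|+|S(y)|\bigr)\le6nFK\Delta=s\cdot n\Delta/4 ,
\]
and at most $n\Delta/4$ edges violate (c). So at least a quarter of the edges are
good.

We claim that $\pi_e(S(x))\cap S(y)\ne\emptyset$ for every good edge $e=xy$. Suppose
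not. By (c), there is a $z\in\ZZZ$ which is $0$ on $\pi_e(S(x))$ and $1$ on $S(y)$.
Then no pair $(v,i)$ with $i\in S(v)$ covers $(e,z)$. Consequently, no strict branch
visits the source pool of $(e,z)$, neither at a port nor at the hub. By (a), no free
tour visits it. By (b), fewer than $F$ flexible branches visit it, and none of them
returns after leaving. Altogether, convoys leave this pool fewer than $F$ times, each
time with at most $L$ cars. But the number of cars in the pool has to fall by $FL$.
This contradiction proves the claim.

Finally, give each vertex $v$ an independent uniformly random label from $S(v)$, or
an arbitrary label if $S(v)$ is empty. By the claim and (c), each good edge is
satisfied with probability at least $1/s^2$. The expected fraction of satisfied edges
is at least $1/(4s^2)$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $k=3nF$. If the 3SAT formula is satisfiable, Lemma~\ref{lem:yes} gives a
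non-preemptive schedule with horizon $2H$ and $k$ drivers. If it is not, then
Lemma~\ref{lem:no} and the choice of $t$ show that every schedule with horizon $2H+1$
has more than $Kk$ drivers. The number of stations is at most
\[
  1+R\cdot n\Delta\cdot G\,(2Q+1)=m^{O(\log K)}\,2^{O(K^2)} .
\]
For fixed $L$, the number of cars and the time for the construction are polynomial in
this bound and in $\log H$.

For the first statement, choose $K=\Omega((\log T)^{1/4})$ with $2u_R\le T$. This is
possible by~\eqref{eq:size}. Put $H=\lfloor T/2\rfloor$, so that $2H\le T\le2H+1$.
Since $K$ is a constant, the reduction is polynomial.

For the second statement, choose $K=\Omega((\log(1/\varepsilon))^{1/4})$ with
$2u_R\le1/\varepsilon$. Put $H=u_R$ and $T=2H$. Then $(1+\varepsilon)T\le2H+1$.

For the third statement, choose $K=\lceil\sqrt{\log m\,\log\log m}\,\rceil$, $H=u_R$
and $T=2H$. The construction takes time $m^{O(\log\log m)}$, and
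$\log|V|=O(K^2)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with distance-constrained routing}
\label{sec:dvrp}

One might suspect that Theorem~\ref{thm:lower} merely reflects the difficulty of
visiting all stations in time. The following consequence of the results of Friggstad
and Swamy~\cite{FS} shows that this is not so.

\begin{proposition}\label{prop:dvrp}
The DVRP with one depot, symmetric integer distances and $T\ge4$ can be approximated
in polynomial time within a factor $O((\log\log T)^2)$.
\end{proposition}

A path is \emph{rooted} if it starts at the depot. A \emph{fractional cover} of a set
of stations gives non-negative values to rooted paths such that each of these stations
lies on paths of total value at least~$1$. We use two tools from~\cite{FS}.
\begin{enumerate}
\item Given a length bound, one can find in polynomial time a fractional cover by
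rooted paths within this bound whose total value is at most a constant times the
minimum. (This is the ellipsoid method, with an approximation algorithm for
orienteering as separation oracle.)
\item A fractional cover of total value $\kappa\ge1$ by rooted paths of regret at most
$\rho$ can be rounded in polynomial time to $O(\kappa)$ rooted paths of regret at most
$\rho$ that cover the same stations.
\end{enumerate}

\begin{proof}[of Proposition~\ref{prop:dvrp}]
The stations of a tour of length at most $T$ can be covered by two rooted paths of
length at most $T/2$. So the first tool gives a fractional cover by such paths whose
total value $\kappa$ is at most a constant times the optimum of the DVRP.

Put $\tau(v)=T-2D(v)$. If one of these paths has length $l$, ends in $y$ and contains
$v$, then $l\ge2D(v)-D(y)$. Hence its regret $l-D(y)$ is at most $2l-2D(v)\le\tau(v)$.
If the regret is positive, delete the move on which it first exceeds half of its total,
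and join the second part directly to the depot. This at most doubles $\kappa$, and now
$\reg(P)\le\tau(v)/2$ whenever $v$ lies on a path $P$.

Let $i(P)$ be the number of binary digits of $\reg(P)$, where $0$ has no digits. Let
$a(v)$ be the maximum of $1$ and the number of binary digits of $\tau(v)$. Then
$i(P)<a(v)$ whenever $v$ lies on $P$. All these numbers lie in $\{0,\dots,2^h-1\}$ for
some $h=O(\log\log T)$. Each of them lies in $h$ of the dyadic subintervals of this
range that have at least two elements.

For $v$ on $P$, the smallest dyadic interval containing $i(P)$ and $a(v)$ has $i(P)$ in
its lower half and $a(v)$ in its upper half. Thus we can assign every $v$ to an interval
$I$ with $a(v)$ in its upper half, such that the paths through $v$ with $i(P)$ in the
lower half of $I$ have total value at least $1/h$.

Fix $I$, let $\mu$ be the smallest element of its upper half, and put
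$\rho=2^{\mu-1}-1$. The paths of the lower half have regret at most $\rho$, and the
stations assigned to $I$ have $\tau(v)\ge\rho$. Restrict these paths to these stations,
which does not increase their regret. Multiply their values by $h$ and apply the second
tool. By~\eqref{eq:close}, each resulting path closes to a tour of length at most $T$.
Every path of the fractional cover is used for at most $h$ intervals, so we obtain
$O(h^2\kappa)$ tours in total.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

We studied the minimal number of drivers in the Static Relocation Problem with one depot
and symmetric integer travel times. Unless $\mathcal P=\NP$, this number has no
constant-factor approximation, even for convoys of a single car. For each fixed convoy
capacity, the best factor for non-preemptive schedules lies between two powers of
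$\log T$. If the horizon may be exceeded by a fraction $\varepsilon$, the same holds with
$1/\varepsilon$ in place of $T$. Table~\ref{tab:summary} lists the bounds. By
Proposition~\ref{prop:dvrp}, a lower bound of this size cannot come from visiting the
stations alone. It is caused by the need to move cars between them.

\begin{table}[ht]
\centering
\caption{Approximation factors for the number of drivers with one depot and symmetric
integer travel times, for large $T$ and small $\varepsilon$. The lower bounds hold with
and without preemption. The upper bounds are for non-preemptive schedules.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
allowed horizon\ \ & \NP-hard & achieved by \ALG \\ \hline
$T$ & $\Omega\bigl((\log T)^{1/4}\bigr)$ & $O(L\log T/\log\log T)$ \\ \hline
$(1+\varepsilon)T$ & $\ \Omega\bigl((\log\frac1\varepsilon)^{1/4}\bigr)\ $
 & $\ O\bigl(L\log\frac1\varepsilon/\log\log\frac1\varepsilon\bigr)$
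\end{tabular}
\end{table}

Several questions remain. We have not determined the exponent of $\log T$, which lies
between $1/4$ and $1$. Our algorithm moves one car at a time and therefore loses a factor
$L$, whereas our lower bound does not grow with $L$. Finally, the lower bound applies
directly to the more general models of~\cite{BKQWW}, with several depots, asymmetric travel
times or preemption, but we have not proved an upper bound for these.

\end{document}
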